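\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bin}{\texttt{bin}}
\newcommand{\lo}{B_{\mathrm{lo}}}
\newcommand{\hi}{B_{\mathrm{hi}}}

\title{A Nearly Linear-Time Evolutionary Algorithm with the Optimal\\ Bicriteria Ratio for Minimum Cost Submodular Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum Cost Submodular Cover asks for a cheapest subset of $n$ elements on which a monotone submodular function reaches a threshold $\tau$. The evolutionary algorithm of Crawford (2019) reaches $(1-\epsilon)\tau$ at $\ln(1/\epsilon)+1$ times the optimal cost, which is also the guarantee of the greedy algorithm. Its expected time bound is cubic in $n$ and quadratic in the ratio of the largest cost to the smallest. This paper gives an evolutionary algorithm that has ratio exactly $\ln(1/\epsilon)$ for every $\epsilon\le e^{-5}$, in expected time $\mathcal{O}(n\ln(1/\epsilon)\log^3 n)$ for arbitrary costs. No algorithm making polynomially many evaluations has a smaller ratio. For all larger $\epsilon$ the time remains nearly linear and the ratio remains below $\ln(1/\epsilon)+1$. Some restriction on $\epsilon$ is necessary: for almost every $\epsilon\in(e^{-2},e^{-1})$, the ratio $\ln(1/\epsilon)$ requires $\Omega(n^2)$ evaluations.
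\end{abstract}

\section{Introduction}
\label{section:introduction}

Let $S$ be a set of $n$ elements. A function $f:2^S\to\mathbb{R}_{\ge0}$ is \emph{monotone submodular} if, whenever $X\subseteq Y\subseteq S$ and $v\in S\setminus Y$,
\[
f(X\cup\{v\})-f(X)\ \ge\ f(Y\cup\{v\})-f(Y)\ \ge\ 0 .
\]
The subject of this paper is the following covering problem.

\begin{problem}[Minimum Cost Submodular Cover (MCSC)]
The input is a monotone submodular function $f$, a cost $c(v)>0$ for each $v\in S$, and a threshold $\tau\le f(S)$. The goal is to minimize $c(X)=\sum_{v\in X}c(v)$ over the sets $X\subseteq S$ with $f(X)\ge\tau$.
\end{problem}

MCSC contains weighted set cover, as well as the problem of seeding a social network so that a given number of users is reached in expectation \citep{goyal2013}. For real-valued $f$ it is usual to accept a \emph{near-feasible} set, meaning one with $f(X)\ge(1-\epsilon)\tau$, and to compare its cost with that of an optimal solution $A^*$ for the full threshold. The greedy algorithm has ratio $\ln(1/\epsilon)+1$ in this bicriteria sense \citep{goyal2013}.

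\citet{crawford2019} proved that an evolutionary algorithm (EA), called EASC, attains the same ratio in expected time\footnote{Throughout, time means the number of evaluations of $f$ and $c$.} at most $en((c_{max}/c_{min})\ln(1/\epsilon)n+1)^2$, where $c_{max}$ and $c_{min}$ are the largest and smallest cost of an element. This leaves room in two directions. The time is far from linear, and is not bounded in terms of $n$ and $\epsilon$ alone. The ratio contains an additive $1$, which pays for the last element chosen. The usual way to remove such a term is to enumerate elements of $A^*$, which multiplies the time by a power of $n$. It is shown here that the time and the ratio can be improved together.

\subsection{Contributions}

Write $L=\ln(1/\epsilon)$. The algorithm CEASC (Cooling Evolutionary Algorithm for Submodular Cover, Alg.~\ref{alg:main}) finds a near-feasible set of cost at most $\beta(L)\,c(A^*)$ in expected time $\mathcal{O}(n(1+L)\log^3n)$, where
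\begin{equation}
\label{eq:beta}
\beta(L)=
\begin{cases}
L & \text{if } L\ge5,\\
L+1/L & \text{if } 2\le L<5,\\
1+3L/4 & \text{if } 0<L<2.
\end{cases}
\end{equation}
The time bound does not involve the costs, and $\beta(L)<L+1$ for every $\epsilon$.

The main case is $L\ge5$. There the ratio is exactly $\ln(1/\epsilon)$, with no error term in either criterion, and it is optimal among all algorithms that make polynomially many evaluations. No algorithm with $o(n^2)$ evaluations, evolutionary or not, appears to have been known to attain it.

If every element of $A^*$ carries a sufficiently small fraction of $c(A^*)$, the condition $L\ge5$ can be weakened to $L>2$. For such instances the constant $2$ is sharp: for all $L\in(1,2)$ outside one explicit sequence, ratio $L$ requires $\Omega(n^2)$ evaluations. For general instances with $2\le L<5$, it is left open whether ratio $L$ is attainable in nearly linear time. The results are theoretical; the constants in the time bound are large, and no experiments are reported.

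\paragraph{Organization.}
Section~\ref{section:relatedwork} reviews earlier work, and Section~\ref{section:algorithm} defines CEASC. Section~\ref{section:approximation} states the results and proves the main theorem. The supporting lemmas and the lower bounds are proved in the Appendix.

\paragraph{Notation.}
The set $X\cup\{v\}$ is written $X+v$, and $a^+=\max\{a,0\}$. It is assumed that $A^*\neq\emptyset$, so $\tau>0$. The function $f_\tau=\min\{f,\tau\}$ is monotone submodular. The \emph{residual} and the \emph{progress} of a set $X$ are
\[
r(X)=1-f_\tau(X)/\tau,\qquad g(X)=-\ln r(X)\in[0,\infty].
\]
Thus $X$ is near-feasible if and only if $g(X)\ge L$.

\subsection{Related Work}
\label{section:relatedwork}

The closest work is that of \citet{crawford2019}. EASC groups solutions into bins and compares them by $c(X)/g(X)$. The use of $g$ and of bins is taken from that paper, although the bins play a different role here. Pareto optimization has been analyzed for MCSC by \citet{qian2015}, whose time bound grows with the number of distinct values of $f$, and by \citet{zhang2022}, whose bound is quadratic in the ratio of $f(S)$ to the smallest positive marginal gain. For submodular maximization, \citet{crawford2021} gave nearly linear-time EAs under a cardinality constraint, and \citet{zhu2024} gave EAs with ratio $1/2$ under a cost constraint.

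Among other fast algorithms, \citet{chen2023} treat unit costs. They obtain ratio $\ln(2/\epsilon)+1$ with $\mathcal{O}((n/\epsilon)\log(n/\epsilon))$ evaluations, and ratio $(1+\alpha)\lceil\ln(3/\epsilon)\rceil$ in randomized nearly linear time for fixed $\alpha>0$. For unit costs the greedy algorithm uses at most $\lceil L|A^*|\rceil$ elements. This is sometimes quoted as ratio $L$, but the rounding cannot always be dropped (Proposition~\ref{proposition:lower}). For the dual problem with a knapsack constraint, \citet{feldman2025} reach a $1-\epsilon-\alpha$ fraction of the optimal value with $L\ge 1$ times the budget, and show that this trade-off is essentially the best possible. Their algorithm rounds a continuous relaxation, and its time is not polynomial in $1/\alpha$. \citet{ene2019} reach $1-1/e-\alpha$ within the budget using $(1/\alpha)^{\mathcal{O}(1/\alpha^4)}n\log n$ evaluations. For large $\epsilon$, such maximization algorithms give better ratios than \eqref{eq:beta}, and no optimality is claimed for $\beta(L)$ when $L<5$.

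Exact ratios are traditionally obtained by partial enumeration \citep{khuller1999,sviridenko2004}, and this works for MCSC too. Let the costliest element of $A^*$ have cost $p\,c(A^*)$. Starting the greedy algorithm from that element and discarding all costlier ones gives ratio $p+(1-p)L+p$, which is at most $L$ for $L\ge2$. Guessing the element takes $n$ runs of the greedy algorithm. Recently, \citet{jiang2026} attained exactly $1-1/e$ under a knapsack constraint with $\mathcal{O}(n^2)$ evaluations. Three ingredients of their work have counterparts below: measuring an element of relative cost $b$ by $1-e^{-b}$, capping the cost of the elements that may be added, and noting that an element which no longer fits does harm only over a stretch of budget shorter than its own cost.

Decreasing acceptance thresholds are used as in \citet{badanidiyuru2014}, and the reduction from covering to a search over budgets as in \citet{iyer2013}. The lower bounds adapt the method of \citet{nemhauser1978}. The new parts of the argument are a cooling schedule whose errors are repaid by fitness gains made earlier in the schedule, and a comparison of the advantage accumulated over a run with the loss at its end, which makes enumeration unnecessary.

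\section{Cooling Evolutionary Algorithm for MCSC (CEASC)}
\label{section:algorithm}

Besides the instance and $\epsilon$, CEASC takes a target ratio $\beta\le L+1$ and a parameter $\gamma\le10^{-3}$ such that $1/\gamma$ is an integer. The main result uses $\beta=\beta(L)$ and $\gamma=10^{-3}$. Define
\[
C=\beta-\gamma/n^3,\qquad N=\lceil100\,n\ln(n/\gamma)\rceil .
\]

CEASC (Algorithm~\ref{alg:main}) stores a near-feasible set $A$, which is only ever replaced by a cheaper one, and works in independent \emph{rounds}. In a round, a guess $B$ for $c(A^*)$ is adjusted by bisection. For each guess, a population of $1/\gamma$ solutions evolves from the empty set, one for each \emph{cap} $\kappa\in\{\gamma,2\gamma,\dots,1\}$. Each solution follows the $(1+1)$ EA in Algorithm~\ref{alg:evolve}, which either fails or returns a near-feasible set of cost at most $CB$. An execution of Algorithm~\ref{alg:evolve} is called a \emph{run}.

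\begin{algorithm}[t]
\caption{CEASC}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $f$, $c$, $\tau$, $\epsilon$, $\beta$, $\gamma$
\STATE $P\leftarrow$ the shortest prefix of $S$, in order of nondecreasing cost, with $f(P)\ge\tau$
\STATE $m\leftarrow\max_{v\in P}c(v)$
\STATE $A\leftarrow$ the cheapest near-feasible set among $P$ and the singletons
\STATE {\bfseries if} $L\le1/n$ or $L\ge n$ {\bfseries then return} $A$
\LOOP
  \STATE $\lo\leftarrow m$, $\hi\leftarrow nm$ \hfill (a round begins)
  \WHILE{$C\hi>\beta\lo$}
    \STATE $B\leftarrow(\lo+\hi)/2$
    \STATE call \textsc{Evolve}$(B,\kappa)$ for each $\kappa\in\{\gamma,2\gamma,\dots,1\}$
    \STATE $A\leftarrow$ the cheapest among $A$ and the sets returned
    \STATE {\bfseries if} some call returned a set {\bfseries then} $\hi\leftarrow B$ {\bfseries else} $\lo\leftarrow B$
  \ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

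\begin{algorithm}[t]
\caption{\textsc{Evolve}$(B,\kappa)$}
\label{alg:evolve}
\begin{algorithmic}
\STATE $X\leftarrow\emptyset$, $\theta\leftarrow2$, $t\leftarrow0$
\WHILE{$f(X)<(1-\epsilon)\tau$}
  \STATE $i\leftarrow\bin(X)$, $X'\leftarrow\text{mutate}(X)$, $t\leftarrow t+1$
  \STATE {\bfseries if} $X'$ is admissible and $F_\theta(X')\ge F_\theta(X)$ {\bfseries then} $X\leftarrow X'$
  \IF{$\bin(X)>i$}
    \STATE $\theta\leftarrow2$, $t\leftarrow0$ \hfill (a stage begins)
  \ELSIF{$t=N$}
    \STATE {\bfseries if} $\theta\le0$ {\bfseries then return} failure
    \STATE $\theta\leftarrow T(\theta)$, $t\leftarrow0$ \hfill (the next level begins)
  \ENDIF
\ENDWHILE
\RETURN $X$
\end{algorithmic}
\end{algorithm}

\subsection{The Bins and the Cooling Schedule}
\label{section:bin}

Solutions are binned by cost: $\bin(X)=\lfloor c(X)/(\gamma B)\rfloor$. A \emph{stage} consists of all iterations of a run whose parent $X$ lies in one given bin. In each stage a \emph{penalty} $\theta$ starts at $2$ and is lowered every $N$ iterations by the rule
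\[
T(\theta)=\theta-\delta(\theta),\qquad \delta(\theta)=\gamma\left(|\theta-1|+\frac1n\right).
\]
The iterations of a stage that share a penalty form a \emph{level}. A level is \emph{completed} if all $N$ of its iterations take place without a change of bin.

The schedule is slowest near $\theta=1$. When $B=c(A^*)$, this is the rate of progress per unit of $c/B$ that the greedy analysis guarantees, and small advantages over it have to be detected. The function $\delta$ is $\gamma$-Lipschitz. Hence $T$ is increasing with slope at least $1-\gamma$, and
\begin{equation}
\label{eq:TT}
T(T(\theta))\ge\theta-(2+\gamma)\delta(\theta).
\end{equation}

\begin{proposition}
\label{proposition:time}
A round has at most $12(n/\gamma)^4$ levels and takes time $\mathcal{O}(\gamma^{-3}n(1+L)\log^3(n/\gamma))$.
\end{proposition}
\begin{proof}
Rounds occur only if $1/n<L<n$, so $n\ge2$ and $C\le L+1\le2n$. Let $Q=n/\gamma$.

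For $\theta\ge1$, the map $T$ multiplies $\theta-1+1/n$ by $1-\gamma$. For $\theta<1$, it multiplies $1-\theta+1/n$ by $1+\gamma$. So a stage has at most $3+3\ln(2n)/\gamma\le4Q$ levels. A run has at most $1+C/\gamma\le3Q$ stages, and a guess has $1/\gamma\le Q$ runs.

The bisection continues only while $C(\hi-\lo)>(\beta-C)\lo\ge\gamma m/n^3$. Since $\hi-\lo$ starts below $nm$ and is halved by each guess, there are at most $1+\log_2(2n^5/\gamma)\le Q$ guesses. Both claims follow by multiplication, as a level has at most $N$ iterations.
\end{proof}

\subsection{Comparison of Solutions}
\label{section:compare}

An offspring $X'$ of $X$ is \emph{admissible} if $c(X')\le CB$ and $c(X')-c(X)\le\kappa B$. An admissible offspring replaces its parent if it is at least as good under the fitness
\[
F_\theta(X)=g(X)-\theta\,c(X)/B .
\]
A mutation is therefore kept when it buys progress at rate at least $\theta$. The cap limits how far a solution can move before the penalty is reset.

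\subsection{Mutation}
\label{section:mutation}

Mutation is standard bit mutation without removals. A set $R$ is drawn that contains each element of $S$ independently with probability $1/n$, and $\text{mutate}(X)=X\cup R$. An iteration \emph{tries} $v$ if $R=\{v\}$. For each $v\in S$ this has probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$.

\section{Approximation Results}
\label{section:approximation}

The main result is case (a) of the following theorem with $\gamma=10^{-3}$.

\begin{theorem}
\label{theorem:main}
Let $A^*\ne\emptyset$ be an optimal solution of an instance of MCSC, let $\epsilon\in(0,1)$ and $L=\ln(1/\epsilon)$, and let $1/\gamma\ge1000$ be an integer. Assume that
\begin{itemize}
\item[(a)] $\beta=\beta(L)$ as in \eqref{eq:beta}, so that $\beta=\ln(1/\epsilon)$ whenever $\epsilon\le e^{-5}$; or
\item[(b)] $\beta=L\ge2+50\gamma$, and $c(o)\le\gamma\,c(A^*)$ for all $o\in A^*$.
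\end{itemize}
Then the set $A$ stored by CEASC satisfies
\[
f(A)\ge(1-\epsilon)\tau\qquad\text{and}\qquad c(A)\le\beta\,c(A^*)
\]
after expected time $\mathcal{O}(\gamma^{-3}n(1+L)\log^3(n/\gamma))$. With probability at least $1-1/n$, at most one round is needed.
\end{theorem}

The next proposition shows that the ratio $L$ cannot be lowered, and that the constant $2$ in case (b) cannot be lowered either. Part (i) is essentially known \citep{nemhauser1978,feldman2025}. Both parts follow from one construction, given in Section~\ref{appendix:lower}.

\begin{proposition}
\label{proposition:lower}
Fix $\beta\ge1$ and $\epsilon$ with $L>1$. Suppose that a randomized algorithm accesses $f$ through at most $t(n)$ evaluations and, on every instance with unit costs, returns a near-feasible set of cost at most $\beta c(A^*)$ with probability at least $1/2$.
\begin{itemize}
\item[(i)] If $\beta<L$, then $t(n)$ is not bounded by a polynomial.
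\item[(ii)] If $\beta=L<2$ and $2/(2-L)$ is not an integer, then $t(n)=\Omega(n^2)$. This holds even if the guarantee is required only when $|A^*|$ exceeds a prescribed constant.
\end{itemize}
\end{proposition}

The proof of Theorem~\ref{theorem:main} uses the following quantities, none of which is known to the algorithm:
\[
b_o=\frac{c(o)}{c(A^*)}\quad(o\in A^*),\qquad
p=\max_{o\in A^*}b_o,\qquad
\psi(\theta)=\sum_{o\in A^*}\left(1-e^{-\theta b_o}\right).
\]
Sums over $o$ always range over $A^*$. Since $\sum_ob_o=1$, one has $\psi(\theta)\le\theta$. Let $\lambda$ be the largest number in $[1,3/2]$ with $\psi(\lambda)\le1$, and let $d=\lambda-1$.

The idea is as follows. While all elements of $A^*$ fit into the remaining budget, progress can be bought at rate $1+d$, where $d$ is about $\frac12\sum_ob_o^2$. This builds up an advantage of about $Ld$ over the greedy analysis. An element $o$ fails to fit only during the last $b_o$ units of budget, and its absence lowers the rate by an amount of order $b_o$, unless the run has already profited from elements as good as $o$. The loss is thus also of order $\sum_ob_o^2$, but it does not grow with $L$.

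Four lemmas are needed; they are proved in Section~\ref{appendix:lemmas}. The first relates both the advantage and the loss to $d$.

\begin{lemma}
\label{lemma:rate}
(i) $d\ge0.48\max\{p^2,1/n\}$, and $d\ge p^2/2$ if $p\ge0.45$.
(ii) If $d<1/2$ and $H\ge\lambda$, then $\sum_ob_o(1-e^{-Hb_o})\le2dH/\lambda^2$.
\end{lemma}

For a parent $X$ in a run, define
\[
w_o(X)=\frac{r(X)-r(X+o)}{r(X)},\qquad
\sigma_\theta(X)=\sum_{o:\ X+o\text{ admissible}}\big(F_\theta(X+o)-F_\theta(X)\big)^+ .
\]

\begin{lemma}
\label{lemma:gain}
Every parent $X$ satisfies $\sum_ow_o(X)\ge1$. If $B\ge c(A^*)$, $\kappa\ge p$ and $\theta\ge0$, then
\[
\sigma_\theta(X)\ge1-\psi(\theta)-\sum_{o:\ b_o>C-c(X)/B}w_o(X).
\]
\end{lemma}

Call a run \emph{regular} if each of its completed levels has the following properties, where $\theta$ is the penalty of the level.
\begin{itemize}
\item[(R1)] Every element of $S$ is tried during the level.
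\item[(R2)] If $\sigma_\theta(X)\ge\delta(\theta)/10$ for every parent $X$ of the level, then the fitness $F_\theta$ of the current solution rises by at least $2\delta(\theta)$ during the level.
\end{itemize}

\begin{lemma}
\label{lemma:regular}
With probability at least $1-1/n$, all runs of a given round are regular.
\end{lemma}

The last lemma is the numerical estimate from which the constants $5$ and $2$ arise.

\begin{lemma}
\label{lemma:numerical}
Suppose that $L\ge5$, or that $L\ge2+50\gamma$ and $p\le\gamma$. Let $s=(1-12\gamma)\,d\,(L-p)$. If $s<p$, then $p<0.45$, $d<0.24$, and
\[
\frac{(1+3\gamma)e^{3\gamma}}{1-\gamma}\cdot\frac{2d(1+p)}{1+d}\,\exp(2p+dp-s)\le s .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
The set $A$ is near-feasible at all times. By minimality of the prefix $P$, the set $A^*$ contains an element of cost at least $m$. Hence
\[
m\le c(A^*)\le c(P)\le nm .
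\]
If $L\ge n$, then $c(P)\le\beta c(A^*)$. If $L\le1/n$, then $1-\epsilon\le1/n$, and by subadditivity some single element of $A^*$ is near-feasible. In both cases the initial set $A$ has the required cost. Assume from now on that $1/n<L<n$. Then $n\ge2$ and $C\ge1$.

Parts One to Five prove the following claim.
\begin{quote}
\emph{A regular run with $B\ge c(A^*)$ and $\kappa=\gamma\lceil p/\gamma\rceil$ does not fail.}
\end{quote}
Suppose that such a run fails. Scale the costs so that $B=1$. Then $c(o)\le b_o\le p\le\kappa\le p+\gamma$ for all $o\in A^*$. Let $\emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_k$ be the successive solutions of the run, and let $x_i=c(X_i)$. All of them have $g(X_i)<L$. The replacement of $X_{i-1}$ by $X_i$ is called \emph{step} $i$, its cost is $x_i-x_{i-1}$, and $\vartheta_i$ denotes the penalty under which it is made. Put $y=C-p\ge0$, and call step $i$ \emph{early} if $x_{i-1}\le y$.

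\paragraph{Part One.}
This part defines the rate of progress that is available at each cost.

The last level of the run is completed and has $\theta\le0$, so it accepts every admissible offspring. By (R1), every $o\in A^*\setminus X_k$ therefore has $b_o\ge c(o)>C-x_k$. There is such an $o$, because $X_k$ is not near-feasible. Hence $x_k>y$. Let $Z$ be the first solution of cost greater than $y$, and define
\[
a_o=\frac{r(Z)-r(Z+o)}{\epsilon},\qquad W(x)=\sum_{o:\ b_o>C-x}a_o .
\]
The function $W$ is nondecreasing, and
\begin{equation}
\label{eq:integral}
\int_y^CW(x)\,\mathrm{d}x=\sum_ob_oa_o .
\end{equation}
A solution $X$ with $c(X)>y$ contains $Z$ and has $r(X)>\epsilon$, so $w_o(X)\le a_o$ by submodularity. Since $w_o(X_k)=0$ for $o\in X_k$, Lemma~\ref{lemma:gain} gives $W(x_k)\ge\sum_ow_o(X_k)\ge1$.

Let $\mu=1+(1-7\gamma)d$, and define two nonincreasing functions on $[0,C]$:
\[
\Lambda(x)=\begin{cases}\lambda&x\le y,\\(1-W(x))^+&x>y,\end{cases}
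\qquad
\ell(x)=\begin{cases}\mu&x\le y,\\1-(1+3\gamma)W(x)-3\gamma/n&x>y.\end{cases}
\]
Note that $\ell<0$ on $[x_k,C]$. Lemma~\ref{lemma:rate}(i) gives $1/n\le2.1d$, so $(2+\gamma)\delta(\lambda)\le7\gamma d$. For $x>y$ one has $\delta(\Lambda(x))\le\gamma(W(x)+1/n)$. Thus \eqref{eq:TT} yields
\begin{equation}
\label{eq:ell}
\ell(x)\le T(T(\Lambda(x)))\qquad\text{for all }x\in[0,C].
\end{equation}
Moreover, every solution $X$ of the run satisfies
\begin{equation}
\label{eq:offer}
\sigma_\theta(X)\ge\frac{\Lambda(c(X))-\theta}{5}\qquad\text{whenever }0<\theta<\Lambda(c(X)).
\end{equation}
Indeed, if $c(X)\le y$, Lemma~\ref{lemma:gain} gives $\sigma_\theta(X)\ge1-\psi(\theta)\ge\psi(\lambda)-\psi(\theta)$, and $\psi'\ge e^{-3/2}>1/5$ on $[0,3/2]$. If $c(X)>y$, it gives $\sigma_\theta(X)\ge1-\theta-W(c(X))=\Lambda(c(X))-\theta$.

\paragraph{Part Two.}
Next, each step can be credited with rate $\ell$, even if it is made under a lower penalty. Precisely, for every $t\le k$,
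\begin{equation}
\label{eq:account}
g(X_t)\ge\sum_{i=1}^t\max\{\vartheta_i,\ell(x_{i-1})\}\,(x_i-x_{i-1}).
\end{equation}
Let $G_i=F_{\vartheta_i}(X_i)-F_{\vartheta_i}(X_{i-1})\ge0$ be the fitness gain of step $i$. Then
\[
g(X_t)=g(\emptyset)+\sum_{i\le t}\vartheta_i(x_i-x_{i-1})+\sum_{i\le t}G_i,
\]
and $g(\emptyset)\ge0$. So it suffices to show that the \emph{deficits} $(\ell(x_{i-1})-\vartheta_i)^+(x_i-x_{i-1})$ of the steps $i\le t$ add up to at most $\sum_{i\le t}G_i$.

Consider a step $i\le t$ with a positive deficit, and abbreviate $\Lambda=\Lambda(x_{i-1})$. Let $2=\theta_0>\theta_1>\dots>\theta_l=\vartheta_i$ be the penalties of the levels of its stage up to that step. Let $h$ be the last index with $\theta_h\ge\ell(x_{i-1})$. It exists because $\ell\le3/2$, and $h<l$. Then
\[
\ell(x_{i-1})-\vartheta_i\le\theta_h-\theta_l=\sum_{j=h}^{l-1}\delta(\theta_j).
\]
The deficit is therefore covered by charging $\delta(\theta_j)(x_i-x_{i-1})$ to level $j$ of this stage, for each $j\in\{h,\dots,l-1\}$.

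Such a level $j$ was completed before step $i$, and $\theta_j>0$ because the run went on. By \eqref{eq:ell}, $T(\theta_j)=\theta_{j+1}<T(T(\Lambda))$. Hence $\theta_j<T(\Lambda)$, that is, $\Lambda-\theta_j>\delta(\Lambda)$. It follows that
\[
\delta(\theta_j)\le\delta(\Lambda)+\gamma(\Lambda-\theta_j)\le2(\Lambda-\theta_j).
\]
Every parent $X$ of level $j$ has $c(X)\le x_{i-1}$, and so $\Lambda(c(X))\ge\Lambda$. By \eqref{eq:offer}, $\sigma_{\theta_j}(X)\ge\delta(\theta_j)/10$. By (R2), the steps made in level $j$, all of which precede step $i$, have total gain at least $2\delta(\theta_j)$.

A level is charged only by steps of its own stage, and these have total cost at most $\gamma+\kappa\le2$. So no level is charged more than the gain made in it, and \eqref{eq:account} follows. In particular,
\begin{equation}
\label{eq:early}
g(X)\ge\mu\,c(X)\text{ for every solution }X\subseteq Z,\qquad\text{and hence}\qquad L>g(Z)\ge\mu y .
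\end{equation}

\paragraph{Part Three.}
This already settles case (a) with $L<5$. By Lemma~\ref{lemma:rate}(i), $\mu\ge1+0.47p^2$, so $1/\mu\le1-0.3p^2$. For $L<5$, the value $\beta(L)$ is the maximum of $L+q-Lq^2/4$ over $q\in[0,1]$. Since $p\ge1/n$ and $L>1/n$,
\[
\frac L\mu+p\le\left(L+p-\frac{Lp^2}4\right)-\frac{Lp^2}{20}\le\beta-\frac1{20n^3}\le C .
\]
Thus $\mu y\ge L$, contradicting \eqref{eq:early}.

In the remaining cases $\beta=L$ and $L-p\ge2$. Let $s=(1-12\gamma)d(L-p)$. Using $\mu\le3/2$ and $5d(L-p)\ge4.8/n$,
\begin{equation}
\label{eq:slack}
\mu y\ge L-p+(1-7\gamma)d(L-p)-\frac{1.5\gamma}n\ge L-p+s+\frac{3\gamma}n .
\end{equation}
Together with \eqref{eq:early}, this gives $s<p$. Hence the conclusions of Lemma~\ref{lemma:numerical} hold.

\paragraph{Part Four.}
This part bounds $\sum_ob_oa_o$, which measures the loss caused by elements that no longer fit. Let $H=\lambda+\lambda p/(1-\gamma)$. Since $p<0.45$ and $d<0.24$, one has $H<2$. By the slope of $T$ and \eqref{eq:ell},
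\[
T(H)\ge T(\lambda)+\lambda p\ge\mu+\lambda p .
\]
Call step $i$ \emph{cold} if $\vartheta_i<T(H)$. Some early step is cold. Otherwise \eqref{eq:account}, \eqref{eq:slack} and $y\ge1$ would give $g(Z)\ge(\mu+\lambda p)y\ge\mu y+p>L$.

Consider the last early step that is cold. Let $Y$ be the solution at the start of its stage, let $u\ge0$ be the total cost of the early steps after it, and put $z=\lambda u$. The steps of one stage cost at most $\gamma+\kappa\le p+2\gamma$, so
\[
y<c(Z)\le c(Y)+p+2\gamma+u .
\]
By \eqref{eq:early}, \eqref{eq:slack} and $\mu\le\lambda\le3/2$,
\begin{equation}
\label{eq:Y}
L-g(Y)\le L-\mu y+\lambda(p+2\gamma+u)\le2p+dp-s+3\gamma+z .
\end{equation}

The cold step is not made in the first level of its stage, since $T(H)<2$. The preceding level was completed, and its penalty $\theta$ has $T(\theta)<T(H)$, so $\theta<H$. By (R1), each $o\in A^*$ was tried in that level, at some parent $X$ with $Y\subseteq X\subseteq Z$ and $c(X)\le y$. The offspring $X+o$ was admissible. If it was accepted, then $o\in Z$ and $a_o=0$. If it was rejected, then $g(X+o)-g(X)<Hb_o$, and by submodularity and monotonicity,
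\[
r(Z)-r(Z+o)\le r(X)-r(X+o)\le r(Y)\left(1-e^{-Hb_o}\right).
\]
In both cases $a_o\le e^{L-g(Y)}(1-e^{-Hb_o})$. Now apply Lemma~\ref{lemma:rate}(ii) with $H/\lambda\le(1+p)/(1-\gamma)$, then \eqref{eq:Y}, and finally Lemma~\ref{lemma:numerical}:
\begin{equation}
\label{eq:loss}
(1+3\gamma)\sum_ob_oa_o
\le\frac{1+3\gamma}{1-\gamma}\cdot\frac{2d(1+p)}{1+d}\exp(2p+dp-s+3\gamma+z)
\le s\,e^z .
\end{equation}

\paragraph{Part Five.}
The bound \eqref{eq:loss} weakens as $z$ grows, but a large $z$ also means extra progress. The early steps after the last cold one have total cost $u$ and penalties at least $\mu+\lambda p$. In \eqref{eq:account} they contribute at least $pz$ beyond the rate $\mu$. Applying \eqref{eq:account} to $Z$ and using \eqref{eq:slack} gives $L>\mu y+pz\ge L-p+s+pz$, and so
\begin{equation}
\label{eq:z}
s<p(1-z).
\end{equation}
Next apply \eqref{eq:account} to $X_k$. As $\ell$ is nonincreasing, and negative on $[x_k,C]$, equations \eqref{eq:integral}, \eqref{eq:slack} and \eqref{eq:loss} give
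\begin{align*}
L>g(X_k)&\ge pz+\int_0^C\ell(x)\,\mathrm{d}x\\
&=pz+\mu y+p\left(1-\frac{3\gamma}n\right)-(1+3\gamma)\sum_ob_oa_o
\ \ge\ L+pz+s-se^z .
\end{align*}
With \eqref{eq:z} and the inequality $(1-z)e^z\le1$, this implies
\[
pz<s(e^z-1)\le p(1-z)(e^z-1)\le pz ,
\]
a contradiction. The claim is proved.

\paragraph{Part Six.}
It remains to analyze the bisection, with the original costs. Consider a round in which all runs are regular. At its start, $\lo\le c(A^*)$ and $c(A)\le nm\le C\hi$. By the claim, $\lo$ is only ever raised to a guess below $c(A^*)$. When $\hi$ is lowered to $B$, a near-feasible set of cost at most $CB$ has been found. Both inequalities are thus preserved, and at the end of the round
\[
c(A)\le C\hi\le\beta\lo\le\beta\,c(A^*).
\]
By Lemma~\ref{lemma:regular}, each round has this outcome with probability at least $1-1/n\ge1/2$, whatever happened before it. The expected number of rounds needed is at most $2$. The initialization takes time $\mathcal{O}(n)$, so Proposition~\ref{proposition:time} completes the proof.
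\end{proof}

\begin{thebibliography}{99}

\bibitem[Badanidiyuru and Vondr\'ak(2014)]{badanidiyuru2014}
A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. In \emph{SODA}, 2014.

\bibitem[Chen and Crawford(2023)]{chen2023}
W.~Chen and V.~G. Crawford. Bicriteria approximation algorithms for the submodular cover problem. In \emph{NeurIPS}, 2023. arXiv:2309.14558.

\bibitem[Crawford(2019)]{crawford2019}
V.~G. Crawford. An efficient evolutionary algorithm for minimum cost submodular cover. In \emph{IJCAI}, pages 1227--1233, 2019. arXiv:1908.01029.

\bibitem[Crawford(2021)]{crawford2021}
V.~G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. In \emph{IJCAI}, 2021. arXiv:1908.01230.

\bibitem[Ene and Nguyen(2019)]{ene2019}
A.~Ene and H.~L. Nguyen. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. In \emph{ICALP}, 2019. arXiv:1709.09767.

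\bibitem[Feldman and Kuhnle(2025)]{feldman2025}
M.~Feldman and A.~Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.

\bibitem[Goyal et~al.(2013)]{goyal2013}
A.~Goyal, F.~Bonchi, L.~V.~S. Lakshmanan, and S.~Venkatasubramanian. On minimizing budget and time in influence propagation over social networks. \emph{Social Network Analysis and Mining}, 3(2):179--192, 2013.

\bibitem[Iyer and Bilmes(2013)]{iyer2013}
R.~Iyer and J.~Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. In \emph{NIPS}, 2013. arXiv:1311.2106.

\bibitem[Jiang et~al.(2026)]{jiang2026}
Z.~Jiang, S.~Chen, H.~Zhang, W.~Yang, and S.~Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.

\bibitem[Khuller et~al.(1999)]{khuller1999}
S.~Khuller, A.~Moss, and J.~Naor. The budgeted maximum coverage problem. \emph{Information Processing Letters}, 70(1):39--45, 1999.

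\bibitem[Nemhauser and Wolsey(1978)]{nemhauser1978}
G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 3(3):177--188, 1978.

\bibitem[Qian et~al.(2015)]{qian2015}
C.~Qian, Y.~Yu, and Z.-H. Zhou. On constrained Boolean Pareto optimization. In \emph{IJCAI}, 2015.

\bibitem[Sviridenko(2004)]{sviridenko2004}
M.~Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. \emph{Operations Research Letters}, 32(1):41--43, 2004.

\bibitem[Zhang et~al.(2022)]{zhang2022}
Y.~Zhang, C.~Zhu, S.~Tang, Y.~Ran, D.-Z. Du, and Z.~Zhang. Evolution is still good: Theoretical analysis of evolutionary algorithms on general cover problems. arXiv:2210.00672, 2022.

\bibitem[Zhu et~al.(2024)]{zhu2024}
Y.~Zhu, S.~Basu, and A.~Pavan. Improved evolutionary algorithms for submodular maximization with cost constraints. In \emph{IJCAI}, 2024.

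\end{thebibliography}

\section{Appendix}

Section~\ref{appendix:lemmas} proves the four lemmas of Section~\ref{section:approximation}, and Section~\ref{appendix:lower} proves Proposition~\ref{proposition:lower}.

\subsection{Lemmas}
\label{appendix:lemmas}

\begin{proof}[Proof of Lemma~\ref{lemma:rate}]
(i) Let $\nu=(\sum_ob_o^2)^{1/2}$. Then $p\le\nu\le1$, $\nu^2\ge1/n$, and $\sum_ob_o^3\le\nu^3$. Let $\alpha=0.48$ if $\nu<0.45$, and $\alpha=1/2$ otherwise. Put $t=\alpha\nu^2\le1/2$. It suffices to show $\psi(1+t)\le1$, since then $d\ge t$.

The inequality $1-e^{-x}\le x-x^2/2+x^3/6$ for $x\ge0$ gives
\[
\psi(1+t)\le1+t-\frac{\nu^2}6K,\qquad K=(1+t)^2\big(3-(1+t)\nu\big).
\]
So it is enough that $K\ge6\alpha$. Expanding,
\[
K=3-\nu+t(6-3\nu)+3t^2(1-\nu)-\nu t^3\ge3-\nu+t(6-3\nu-t^2).
\]
If $\nu<0.45$, then $6-3\nu-t^2\ge4.64$, and so $K\ge3-\nu+2.2\nu^2\ge3-1/8.8>2.88$. If $\nu\ge0.45$, then $K\ge3$ provided that $\nu(6-3\nu-\nu^4/4)\ge2$. The left side is concave in $\nu$, and it exceeds $2$ at both $\nu=0.45$ and $\nu=1$.

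(ii) Since $\lambda<3/2$, one has $\psi(\lambda)=1$. For $x\ge0$,
\[
x(1-e^{-x})\le2(x-1+e^{-x}),
\]
because the right side minus the left vanishes at $0$ and has derivative $1-(1+x)e^{-x}\ge0$. Concavity gives $1-e^{-Hb_o}\le(H/\lambda)(1-e^{-\lambda b_o})$. Therefore
\[
\sum_ob_o(1-e^{-Hb_o})\le\frac H{\lambda^2}\sum_o\lambda b_o(1-e^{-\lambda b_o})
\le\frac{2H}{\lambda^2}\big(\lambda-\psi(\lambda)\big)=\frac{2dH}{\lambda^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:gain}]
By submodularity of $f_\tau$,
\[
\sum_o\big(r(X)-r(X+o)\big)\ge r(X)-r(X\cup A^*)=r(X),
\]
which is the first claim. For the second, let $b_o\le C-c(X)/B$. Since $c(o)/B\le b_o\le\kappa$, the offspring $X+o$ is admissible. Put $D=g(X+o)-g(X)\in[0,\infty]$, so that $w_o(X)=1-e^{-D}$. The map $x\mapsto1-e^{-x}$ is increasing and $1$-Lipschitz for $x\ge0$. Hence
\[
\big(F_\theta(X+o)-F_\theta(X)\big)^+\ge(D-\theta b_o)^+\ge w_o(X)-\left(1-e^{-\theta b_o}\right).
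\]
Summing over these $o$ and using the first claim finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:regular}]
Let $Q=n/\gamma\ge1000$. Condition on everything before the start of some level, and let $\theta$ be its penalty. The probability that the level is completed and violates (R1) is at most $n\,e^{-N/(en)}\le Q^{-35}$.

For (R2), define $\xi_1,\dots,\xi_N\in[0,1]$ as follows. If the $t$th iteration of the level takes place and its parent $X$ has $\sigma_\theta(X)\ge\delta(\theta)/10$, let $\xi_t=\min\{1,10G/\delta(\theta)\}$, where $G\ge0$ is the rise of $F_\theta$ in that iteration. Otherwise let $\xi_t=1$.

Each $o\in A^*$ is tried with probability at least $1/(en)$, and these events are disjoint. Also, $\sum_o\min\{1,q_o\}\ge1$ whenever the $q_o$ are nonnegative with sum at least $1$. Hence the expectation of $\xi_t$, given the past, is at least $1/(en)$. Since $e^{-\xi}\le1-(1-1/e)\xi$ on $[0,1]$, the conditional expectation of $e^{-\xi_t}$ is at most $e^{-1/(5n)}$. By Markov's inequality,
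\[
\Pr\Big[\sum_{t=1}^N\xi_t<20\Big]\le e^{20}e^{-N/(5n)}\le e^{20}Q^{-20}\le Q^{-17}.
\]
A completed level that violates (R2) has $\sum_t\xi_t<20$. So each level violates regularity with probability at most $Q^{-16}$. By Proposition~\ref{proposition:time} and a union bound, some level of the round does so with probability at most $12Q^{-12}\le1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:numerical}]
Suppose that $p\ge0.45$. Then $L\ge5$, and Lemma~\ref{lemma:rate}(i) gives
\[
s/p\ge0.494\,p\,(5-p)\ge0.494\cdot0.45\cdot4.55>1,
\]
contrary to the hypothesis. So $p<0.45$. In both cases $L-p\ge2$, whence $1.9d\le s<0.45$ and $d<0.24$.

For $\gamma\le10^{-3}$ one has $(1+3\gamma)e^{3\gamma}/((1-\gamma)(1-12\gamma))\le e^{20\gamma}$. It therefore suffices to prove
\begin{equation}
\label{eq:star}
2e^{20\gamma}\,\frac{1+p}{1+d}\,\exp(2p+dp-s)\le L-p .
\end{equation}

If $p\le\gamma$ and $L\ge2+50\gamma$, then $dp\le s$, so the left side is at most $2e^{23\gamma}\le2+47\gamma\le L-p$.

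If $L\ge5$, then $s-dp\ge d(4.94-2p)$. Since $d\ge0.48p^2$, the left side of \eqref{eq:star} is at most
\[
2e^{0.02}\cdot\frac{1+p}{1+0.48p^2}\cdot\exp\big(2p-0.48p^2(4.94-2p)\big).
\]
The fraction increases on $[0,0.45]$, as its derivative has the sign of $1-0.96p-0.48p^2$. The exponent increases as well, as its derivative is $2-4.7424p+2.88p^2\ge2(1-1.2p)^2$. At $p=0.45$ the three factors are at most $2.041$, $1.322$ and $1.662$. Their product is less than $4.49$, while $L-p>4.55$.
\end{proof}

\subsection{Lower Bounds}
\label{appendix:lower}

\begin{proof}[Proof of Proposition~\ref{proposition:lower}]
For integers $k\ge2$ and $j\ge0$, put $q=1-1/k$ and $M=\lfloor\beta(k+j)\rfloor$. It is first shown that
\begin{equation}
\label{eq:hard}
q^M>\epsilon\quad\text{implies}\quad t(n)=\Omega(n^{j+2}),
\end{equation}
using only instances with $|A^*|\ge k/2$. All parameters other than $n$ are treated as constants.

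Choose $\eta\in(0,1/k]$ with $q^M-\eta M>\epsilon$. Let $h(a)=q^a$ for $0\le a\le j$, and $h(a)=q^j(1-(a-j)/k)$ for $j\le a\le k+j$. Then $h(a)=q^a$ also for $a=j+1$, and $h(k+j)=0$. The differences $h(a)-h(a+1)=q^{\min\{a,j\}}/k$ are positive and nonincreasing. For a set $O\subseteq S$ of size $k+j$, define
\begin{align*}
f_O(X)&=\min\big\{1,\ 1-h(|X\cap O|)\,q^{|X\setminus O|}+\eta|X|\big\},\\
f_0(X)&=\min\big\{1,\ 1-q^{|X|}+\eta|X|\big\}.
\end{align*}
Write $a=|X\cap O|$ and $b=|X\setminus O|$. Before the truncation at $1$, the marginal gain of a new element under $f_O$ is $(h(a)-h(a+1))q^b+\eta$ if it lies in $O$, and $h(a)q^b/k+\eta$ otherwise. Both are nonnegative and nonincreasing in $a$ and $b$, so $f_O$ is monotone submodular. Take unit costs and $\tau=1$. Since $f_O(O)=1$, $f_O(\emptyset)=0$ and all marginal gains are at most $2/k$, one has $k/2\le|A^*|\le k+j$.

Call $X$ \emph{revealing} if $|X|<1/\eta$ and $|X\cap O|\ge j+2$. On all other sets $f_O=f_0$. A correct output $X$ has at most $M$ elements, so $f_0(X)<1-\epsilon\le f_O(X)$. It must therefore be revealing.

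Let $O$ be uniformly random. A fixed set is revealing with probability at most
\[
\binom{\lceil1/\eta\rceil}{j+2}\left(\frac{k+j}n\right)^{j+2}=\mathcal{O}(n^{-j-2}).
\]
Fix the random bits of the algorithm and answer its evaluations according to $f_0$. The sets it evaluates, together with its output, are at most $t(n)+1$ sets that do not depend on $O$. If none of them is revealing, the algorithm behaves identically on $f_O$ and its output is incorrect. Averaging over the random bits gives $1/2\le(t(n)+1)\cdot\mathcal{O}(n^{-j-2})$, which proves \eqref{eq:hard}.

(i) For each fixed $j$, one has $q^M\to e^{-\beta}>\epsilon$ as $k\to\infty$. So \eqref{eq:hard} applies for every $j$.

(ii) Take $j=0$, and let $\{Lk\}$ denote the fractional part of $Lk$. Then
\[
-\ln q^M=(Lk-\{Lk\})\left(\frac1k+\frac1{2k^2}+\mathcal{O}(k^{-3})\right)=L+\frac{L/2-\{Lk\}}k+\mathcal{O}(k^{-2}).
\]
Thus $q^M>\epsilon$ for arbitrarily large $k$, provided that $\limsup_k\{Lk\}>L/2$. If $L$ is irrational, the limit superior is $1>L/2$. If $L=a/b$ in lowest terms, it is $1-1/b$, which exceeds $L/2$ unless $2b-a\in\{1,2\}$. In that case $2/(2-L)=2b/(2b-a)$ is an integer, which was excluded.
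\end{proof}

\end{document}
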